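\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cvar}{\operatorname{CVaR}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\begin{document}

\title{The Minimax Rate of Risk-Averse Federated Learning\\ under Every Unknown Participation Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk-averse objectives are meant to protect the clients that federated learning serves worst, and these are often the clients it can seldom reach. We determine how well this can be done. In each round a random set of the $N$ clients is available, drawn from an unknown and arbitrarily correlated law, and the server divides a sample budget among them. The goal is to minimize a coherent risk measure of the clients' losses over mixtures of $2^d$ models. For $d\gtrsim N\log N$, we characterize the minimax excess risk for \emph{every} participation law, \emph{every} budget and \emph{every} law-invariant risk measure, up to polylogarithmic factors in the risk and the horizon. The answer is one explicit formula. It maximizes over families of client groups that are slow to serve one at a time and too large to serve in advance. The upper bound is attained without knowing the participation law, while the lower bound holds even if the law is known. When $d$ is at least the number of samples that all clients together can produce in one round, we also obtain the rate for arbitrary ambiguity sets. As special cases we find the rate of worst-client learning under every participation law, and the optimal price of risk aversion for the mean--CVaR objective.
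\end{abstract}

\begin{IEEEkeywords}
Federated learning, distributionally robust optimization, coherent risk measures, partial participation, multi-distribution learning, minimax lower bounds.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{I}{n} federated learning (FL), a server fits one model to data held by many clients~\cite{FedAvg}. The clients have different distributions, so a small average loss can hide large losses on some of them. A standard response is to minimize the worst client's loss~\cite{Mohri} or a tail average such as the Conditional Value-at-Risk (CVaR)~\cite{Pillutla}. The clients also come and go, according to a law that the server neither controls nor knows.

These two difficulties interact. Under a risk-averse objective, the clients that matter most depend on the model, and are discovered only during training. Once the server finds that it needs more data from a group, it must wait for that group to appear. Using the new data may then harm another group, and the wait begins again.

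Rahimi and Kalogerias~\cite{FedeRage} recently studied risk aversion together with unknown participation. For convex losses, they minimize a mean--CVaR objective at rate $O(\kappa/\sqrt T)$ in $T$ rounds, where $\kappa=1-\gamma+\gamma/\alpha$, $\alpha$ is the CVaR level and $\gamma$ is its weight. They describe $\kappa$ as an upper bound on the price of risk aversion. Their objective weights the clients by how often they participate, and they leave open a formal treatment of fairness and of the minimax objective of~\cite{Mohri}. We address the question behind their work:
\begin{quote}
\emph{Given a participation law and a risk measure of the designer's choice, what is the least excess risk achievable in $T$ rounds, and must the server know the law to achieve it?}
\end{quote}

\subsection{Prior Work}

\noindent\emph{Unknown participation.} The Random Access Model (RAM) was introduced in~\cite{RAM} and extended to arbitrary subsets of clients in~\cite{FedeRage}. Client selection under availability and communication constraints is studied in~\cite{Ribero}, and the removal of participation bias in~\cite{WangJi,Xiang}. These last three works analyze particular algorithms for a fixed average of the losses.

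\noindent\emph{Risk-averse objectives.} Mohri \emph{et al.}~\cite{Mohri} prove generalization bounds for arbitrary ambiguity sets when the clients' sample sizes are fixed in advance. Lan and Zhang~\cite{LanZhang} give communication-optimal methods for convex risk-averse problems in which every worker is always present.

\noindent\emph{On-demand sampling.} The closest theory is that of multi-distribution learning~\cite{BHPQ}, where the risk is the maximum and every client is always available. There, $\widetilde\Theta((d+N)/\epsilon^2)$ samples are necessary and sufficient for accuracy $\epsilon$, for finite classes~\cite{HJZ} and for VC classes~\cite{Zhang,Peng}. Haghtalab, Montasser and Qiao~\cite{HMQ} attain this sample size in $\widetilde O(\sqrt N)$ rounds by enlarging the clients' samples lazily and geometrically, a device that we also use. They prove round lower bounds in an oracle model that captures most existing algorithms. We know of no earlier matching bounds under a general participation law, even for the worst-client risk.

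\noindent\emph{Tools.} We use the stability of regularized minimizers~\cite{BE}, the forward and backward martingale treatment of leave-one-out error from~\cite{ACSZ}, and the description-length argument for reusing a holdout set~\cite{Dwork,Ladder}. The lower bound combines pointer chasing~\cite{NW} with error-correcting secret sharing~\cite{Shamir,MS}.

\subsection{Motivation and Main Result}

Suppose that the population contains many disjoint groups of $s$ clients, each client having importance weight $\omega$. Suppose also that collecting $n$ samples per client takes $T/m$ rounds for any one group, and $T$ rounds for all groups together. The server can then neither serve all groups in advance nor follow a long chain of $m$ groups, each of which reveals the next. A class of $2^d$ models can hide a loss of size about $\sqrt{d/(smn)}$ along such a chain, and the best response is to spread that loss over its $m$ links. The resulting excess risk is about
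\begin{equation}\label{eq:informal}
\frac{g(\omega sm)}{m}\,\min\Big\{1,\sqrt{\frac{d}{smn}}\Big\},
\end{equation}
where $g(x)$ is the risk of a unit loss on clients of total weight $x$. We prove that this is the only obstruction.

\noindent\textbf{\textit{Contributions.}}
\begin{itemize}
\item \emph{The minimax rate.} For every participation law, budget and law-invariant coherent risk measure, the largest value of~\eqref{eq:informal} is the minimax excess risk, up to polylogarithmic factors in the risk and the horizon (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item \emph{An agnostic protocol.} Our protocol, \textsc{FedAlarm}, attains this rate without knowing the participation law.
\item \emph{Arbitrary ambiguity sets.} For large models, the formula simplifies and holds for every coherent risk measure (Theorem~\ref{thm:general}).
\item \emph{Explicit rates.} We evaluate the formula for the worst client under every law (Corollary~\ref{cor:worst}), and for mean--CVaR under independent availability (Corollary~\ref{cor:cvar}).
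\end{itemize}
The results are information-theoretic. We count rounds and samples, let the server use the samples that it requests, and do not restrict computation.

\noindent\textbf{Paper organization.} Section~\ref{sec:problem} sets up the model and the formula. Section~\ref{sec:approach} describes the protocol, and Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:rates} works out special cases. Section~\ref{sec:conclusion} lists open problems.

\section{Problem Definition}\label{sec:problem}

Let $\Theta$ be a class of at most $2^d$ models, and let $\ell:\Theta\times\mathcal Z\to[0,1]$ be a known loss. Client $i\in[N]$ has an unknown distribution $\mathcal D_i$ on $\mathcal Z$. For a distribution $\mu$ on $\Theta$, put
\[
f_i(\mu)=\E_{\theta\sim\mu,\,z\sim\mathcal D_i}\,\ell(\theta,z),\qquad f(\mu)=(f_1(\mu),\dots,f_N(\mu)).
\]
As in~\cite{HJZ,Zhang,HMQ}, the output may be such a mixture. We assume $d\ge N$ throughout. For smaller classes, the upper bounds apply with $d$ replaced by $N$. They also apply to Lipschitz losses on a bounded set of parameters, convex or not, by passing to a net. We write
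\[
\psi(x)=\min\{1,\sqrt x\},
\]
and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants.

\subsection{Risk Measures}

A \emph{coherent risk measure} is a function $\rho(u)=\max_{w\in\cW}\sum_iw_iu_i$, where the ambiguity set $\cW$ is a nonempty compact convex set of probability vectors. It is monotone, subadditive and positively homogeneous, and it commutes with adding constants. The \emph{excess risk} of $\mu$ is $\rho(f(\mu))-\OPT$, where $\OPT=\min_{\mu'}\rho(f(\mu'))$.

Let $p$ be a positive probability vector of importance weights, chosen by the designer. For $\alpha\in(0,1]$, let $\cvar^\alpha$ be the risk measure whose ambiguity set consists of the probability vectors $w\le p/\alpha$. We call $\rho$ \emph{law-invariant} if it has the Kusuoka form~\cite{Kusuoka}
\[
\rho(u)=\sup_{\xi\in\Xi}\int\cvar^\alpha(u)\,\mathrm d\xi(\alpha)
\]
for a set $\Xi$ of probability measures on $(0,1]$. This includes the mean, the maximum, mean--CVaR and all spectral risk measures. The \emph{profile} of $\rho$ is
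\[
g(x)=\sup_{\xi\in\Xi}\int\min\{1,x/\alpha\}\,\mathrm d\xi(\alpha),\qquad x\ge0 .
\]
It is nondecreasing and satisfies
\begin{equation}\label{eq:g}
\rho(\one_A)=g(p(A)),\qquad \min\{1,x\}\le g(x)\le1,\qquad g(cx)\le c\,g(x)\quad(c\ge1).
\end{equation}
Our risk acts on the clients' expected losses. In the terminology of~\cite{FedeRage}, this is the case of full batches.

\subsection{Random Access with a Budget}

Fix integers $1\le H\le B$ and a distribution $\cR$ on subsets of $[N]$. In round $t$, a set $S^t\sim\cR$ is drawn, independently of the past and of the data. The server sees $S^t$. It then requests fresh samples from members of $S^t$, at most $H$ from each and at most $B$ in total. After $T$ rounds it outputs a mixture $\hat\mu$.

If $B\ge NH$, every available client can contribute in full, as in the RAM of~\cite{FedeRage}. If $S^t\equiv[N]$ and $H=B$, the model is on-demand sampling in $T$ equal batches. The \emph{minimax excess risk} is
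\[
\cE(T)=\sup_{\Theta,\ell}\ \inf_{\text{protocol}}\ \sup_{\mathcal D_1,\dots,\mathcal D_N}\E\big[\rho(f(\hat\mu))-\OPT\big].
\]
Here $(\cR,H,B,\rho,d)$ are fixed, and the protocol may be randomized and may depend on all of them.

\subsection{Collection Times and Bottlenecks}

For a nonempty $A\subseteq[N]$ and an integer $n\ge1$, define the \emph{collection time}
\begin{equation}\label{eq:tau}
\tau(A,n)=\frac{n|A|}{\E_{S\sim\cR}\min\{B,\ (n\wedge H)\,|S\cap A|\}}\in[1,\infty].
\end{equation}
The numerator is a demand of $n$ samples per member. The denominator bounds the expected part of that demand that one round can meet. Directly from the definition,
\begin{equation}\label{eq:taumono}
\tau(A,n)\ge\frac nH,\qquad \tau(A',n)\ge\frac{|A'|}{|A|}\,\tau(A,n)\quad\text{for }\emptyset\ne A'\subseteq A .
\end{equation}

\begin{definition}\label{def:bottleneck}
A \emph{$T$-bottleneck} $(n,m,\cA)$ consists of positive integers $n,m$ and a nonempty family $\cA$ of disjoint subsets of $[N]$, all of the same size $s\ge1$, such that
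\[
\tau\Big(\bigcup\cA,n\Big)\ge T\qquad\text{and}\qquad\tau(A,n)\ge\frac Tm\quad\text{for all }A\in\cA .
\]
Let $\omega$ be the least weight $p_i$ in $\bigcup\cA$. We define
\begin{equation}\label{eq:Phi}
\boxed{\ \Phi(T)=\sup_{T\text{-bottlenecks}}\ \frac{g(\omega sm)}{m}\,\psi\Big(\frac d{smn}\Big).\ }
\end{equation}
The expression under the supremum is the \emph{value} of the bottleneck.
\end{definition}

The function $\Phi$ is nonincreasing. Taking the heaviest client alone, with $m=1$ and $n=HT$, shows that $\Phi(T)\ge1/(NHT)$.

\section{Proposed Approach: \textsc{FedAlarm}}\label{sec:approach}

The protocol takes a nominal horizon $T$, which we assume to be a power of two. Put
\[
\Lambda=\big\lceil C_0\ln(2HT/p_{\min})\big\rceil,\qquad Q=NHT,\qquad W=\Lambda^6T,
\]
where $C_0$ is a large universal constant. Since $N\le1/p_{\min}$, we may assume that $\Lambda$ exceeds any required universal constant. We may also assume that each of the finitely many polynomials in $\Lambda,N,H,T$ that occur below is at most $e^{\Lambda/100}$.

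The protocol searches for $\OPT$ by bisection. Each \emph{trial} tests one target $\lambda\in\{0,1/Q,\dots,1\}$ and uses fresh samples. We describe a single trial.

\subsection{Packets and the Model Update}

The \emph{levels} are the powers of two $n=1,2,4,\dots$, up to the first one exceeding $\Lambda^{12}HT$. There is one \emph{packet} $\beta=(i,n)$ for each client and level. Put $\nu_\beta=\Lambda n$ and $M=\sum_\beta\nu_\beta$.

The server draws independent labels $\beta_1,\dots,\beta_{2M}$, each equal to $\beta$ with probability $\nu_\beta/M$. A label $\beta_k=(i,n)$ stands for a fresh \emph{training} sample $z_k\sim\mathcal D_i$. Write $\zeta_k=(\beta_k,z_k)$, and let $U^k$ be the multiset $\{\zeta_1,\dots,\zeta_k\}$. Packet $(i,n)$ consists of the training samples with its label and of $\Lambda^3n$ further \emph{holdout} samples from $\mathcal D_i$. In the analysis, the contents of all packets are regarded as drawn in advance.

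A packet is \emph{delivered} once the server has received all of it. The level of a client is the largest level among its delivered packets, or $0$ if there is none. The protocol runs for at most $\Lambda^{12}T$ rounds, so no client reaches the top level.

Let $\Omega$ be the set of pairs $(\theta,u)$ with $\theta\in\Theta$, $u\in\{0,1/Q,\dots,1\}^N$ and $\rho(u)\le\lambda$. We think of $u_i$ as the loss promised to client $i$. For a distribution $x$ on $\Omega$, let $\mu(x)$ be its marginal on $\Theta$, and define the \emph{violations} $v_i(x)=f_i(\mu(x))-\E_xu_i$. Convexity and subadditivity of $\rho$ give
\begin{equation}\label{eq:viol}
\rho\big(f(\mu(x))\big)\le\lambda+\rho\big(v(x)\big).
\end{equation}
For $\zeta=((i,n),z)$, put $r(x,\zeta)=\E_x[\ell(\theta,z)-u_i]\in[-1,1]$. For a multiset $U$, let $U_\beta$ be its part with label $\beta$. Given penalty weights $\eta_\beta\in\{0\}\cup[1,2]$, define
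\begin{equation}\label{eq:F}
Y_\beta(x;U)=\Big(\sum_{\zeta\in U_\beta}r(x,\zeta)\Big)_+,\qquad
F_\eta(x;U)=\mathrm{KL}(x\,\|\,\mathrm{unif}_\Omega)+\sum_\beta\frac{\eta_\beta}{\nu_\beta}\,Y_\beta(x;U)^2 .
\end{equation}
Let $x_\eta(U)$ be the unique minimizer of $F_\eta(\cdot\,;U)$. The \emph{iterate} and the \emph{potential} are
\[
\bar x_\eta=\frac1M\sum_{k=M+1}^{2M}x_\eta(U^{k-1}),\qquad
\bar F_\eta=\frac1M\sum_{k=M+1}^{2M}\min_xF_\eta(x;U^k).
\]

\subsection{Alarms}

After computing an iterate $x$, the server examines each client $i$ whose level $n$ is positive. It computes the average $\hat v_i$ of $r(x,\cdot)$ over the holdout samples of packet $(i,n)$. It then raises the \emph{alarm} $(i,n,a)$ for every $a\in\{1,\frac12,\frac14,\dots\}$ with
\[
2/\sqrt n\le a\le\hat v_i,
\]
unless that alarm was raised before. A packet has at most $\Lambda$ alarms. The weights in~\eqref{eq:F} are
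\[
\eta_\beta=\begin{cases}0,&\beta\text{ is not delivered},\\ 1+(\text{number of alarms raised by }\beta)/\Lambda,&\text{otherwise}.\end{cases}
\]
Thus the iterate and the potential use delivered packets only.

\subsection{Scheduling}\label{sec:sched}

\noindent\emph{Two routines.} $\textsc{Pass}(A,n,L)$ uses $\Lambda^5L$ rounds. In each of them, it draws missing samples of the packets $(i,n)$, $i\in A$, until the budget $B$ is spent or every available member of $A$ has given $H$ samples or completed its packet. Its \emph{leftover} is the set of $i\in A$ whose packet $(i,n)$ is still not delivered at the end.

$\textsc{Collect}(A,n,L)$ runs $\Lambda$ such passes, the first on $A$ and each later one on the previous leftover. Suppose that the final leftover is nonempty. Since $2^\Lambda>N$, some pass then leaves at least half of its input, and the leftover of the first such pass is called the \emph{residue}. Otherwise the residue is empty. In both cases the residue contains the final leftover.

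\noindent\emph{Prefetching.} Before the first trial, the server observes $\Lambda^2T$ rounds. It defines $\hat\tau$ by~\eqref{eq:tau}, with their empirical law in place of $\cR$. The clients are divided into at most $\Lambda$ \emph{classes} $C=\{i:\omega\le p_i<2\omega\}$, where $\omega$ is a power of two.

A trial begins with $\textsc{Collect}(C,n,T)$ for every class $C$ and level $n$. Next, it does the following for every $C$, $n$ and all powers of two $1\le s\le N$, $1\le m\le T$. Call a set $A$ \emph{suspect} if $|A|=s$ and $\hat\tau(A,n)\ge T/(8\Lambda m)$. Put $X_1=C$, and for $l=1,\dots,\Lambda$ let
\begin{equation}\label{eq:peel}
\begin{aligned}
P_l&=\text{the union of a maximal family of disjoint suspect subsets of }X_l,\\
X_{l+1}&=\text{the leftover of }\textsc{Pass}(P_l,n,16T).
\end{aligned}
\end{equation}

\noindent\emph{Main phase.} A \emph{lane} is a tuple $(C,n,a,m)$ of a class, a level below the top, an alarm amplitude and a power of two $1\le m\le T$. There are at most $\Lambda^4$ lanes. The main phase has $W$ \emph{steps}. In each step, the server computes the iterate, raises alarms, and then gives one round to every lane.

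Lane $(C,n,a,m)$ divides the steps into $m$ equal \emph{blocks}. Let $I_k$ be the set of clients $i\in C$ whose alarm $(i,n,a)$ is raised in block $k$. During block $k+1$, the lane runs $\textsc{Collect}(I_k,2n,T/m)$. If $m<T$, let $A_k\subseteq I_k$ be the residue of this call, with $A_m=\emptyset$. If $m=T$, let $A_k=I_k$. Routines with empty input stay idle, so every pass occupies a set of rounds that is fixed in advance.

\noindent\emph{Output.} A \emph{cell} is a lane together with a power of two $1\le s\le N$. Its blocks are those $k$ with $s\le|A_k|<2s$. The cell is \emph{sparse} if it has at most $m/(10\Lambda^5)$ blocks, and \emph{dense} otherwise. For every block $k$ of every sparse cell, we discard the steps in blocks $k,\dots,k+4$ of its lane. There are at most $\Lambda^5$ cells, so at most $W/2$ steps are discarded. The trial outputs the average of $\mu(x_t)$ over the remaining steps $t$.

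\begin{algorithm}[t]
\caption{\textsc{FedAlarm}}\label{alg:main}
\begin{algorithmic}[1]
\State Observe $\Lambda^2T$ rounds and form $\hat\tau$.
\For{each target $\lambda$ of a bisection on $\{0,1/Q,\dots,1\}$, starting with $\lambda=1$}
  \State Create fresh packets and prefetch.
  \For{$t=1,\dots,W$}
    \State Set $x_t=\bar x_\eta$, raise alarms, and update $\eta$. \Comment{\emph{Model update}}
    \State Give one round to each lane, and update $\eta$ for delivered packets. \Comment{\emph{Communication}}
  \EndFor
  \State \textbf{Accept} the trial if $\bar F_\eta\le7d\Lambda^2$; search below $\lambda$ if it is accepted, and above otherwise.
\EndFor
\State \textbf{Return} the output of the accepted trial with the least target (any model if there is none).
\end{algorithmic}
\end{algorithm}

A trial takes at most $(\Lambda^8+16\Lambda^{10}+\Lambda^{10})T$ rounds, and there are at most $\Lambda$ trials. Algorithm~\ref{alg:main} therefore takes at most $19\Lambda^{11}T$ rounds.

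\subsection{Interpretation}

Uniform convergence shows that, \emph{at any one time}, only about $d/(na^2)$ clients with $n$ samples each can be overfitted by $a$. This is too weak for us, because a new set of clients could be overfitted after every wait. Raising the penalty at each alarm makes the same bound hold \emph{over the whole trial}. The scheduler then guarantees that alarmed clients wait long only if they belong to a slow set. Prefetching guarantees that any such set points to a bottleneck.

\section{Minimax Analysis}\label{sec:analysis}

We first bound the number of alarms, and then relate waiting times to bottlenecks. These two parts give the upper bound. The lower bound and the extension to arbitrary ambiguity sets follow.

\subsection{Preliminary Lemmata}

\begin{lemma}[\textbf{Stability}]\label{lem:stab}
Fix $\eta$ and $U$, and write $x=x_\eta(U)$ and $Y_\beta=Y_\beta(x;U)$.
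\begin{enumerate}
\item[(a)] Let $\eta'_\beta=\eta_\beta+c_\beta/\Lambda$, where $0\le c_\beta\le\Lambda$, and $c_\beta=0$ whenever $\eta_\beta=0$. Then
\[
\min F_{\eta'}(\cdot\,;U)-\min F_\eta(\cdot\,;U)\ge\frac1{4\Lambda}\sum_\beta\frac{c_\beta Y_\beta^2}{\nu_\beta}.
\]
\item[(b)] If $\eta_\beta\ge1$ and $|U_\beta|\le3\nu_\beta$, then
\[
\sum_{\zeta\in U_\beta}r\big(x_\eta(U-\zeta),\zeta\big)\le49Y_\beta+15\sqrt{\nu_\beta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take any $x'$, and put $Y'_\beta=Y_\beta(x';U)$ and $\delta=\|x-x'\|_1$. Relative entropy is $1$-strongly convex in $\ell_1$, and each $Y_\beta(\cdot\,;U)$ is convex and nonnegative. Hence the value of $F_\eta$ at $(x+x')/2$ lies below the average of its values at $x$ and $x'$ by at least $\delta^2/8+\sum_\beta\eta_\beta(Y_\beta-Y'_\beta)^2/(4\nu_\beta)$. Since $x$ is the minimizer,
\begin{equation}\label{eq:growth}
F_\eta(x';U)-F_\eta(x;U)\ge\frac{\delta^2}4+\sum_\beta\frac{\eta_\beta(Y_\beta-Y'_\beta)^2}{2\nu_\beta}.
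\end{equation}

(a) Let $x'$ minimize $F_{\eta'}(\cdot\,;U)$. By~\eqref{eq:growth}, the difference of the minima is at least
\[
\sum_\beta\frac{c_\beta}{2\Lambda\nu_\beta}\big[(Y_\beta-Y'_\beta)^2+(Y'_\beta)^2\big].
\]
Each bracket is at least $Y_\beta^2/2$.

(b) Fix $\zeta\in U_\beta$, take $x'=x_\eta(U-\zeta)$, and put $\Delta=|Y_\beta-Y'_\beta|$. For real $y$ and $|r|\le1$,
\[
2y_+r-1\le y_+^2-(y-r)_+^2\le2y_+r .
\]
Since $F_\eta(x';U-\zeta)\le F_\eta(x;U-\zeta)$, the left side of~\eqref{eq:growth} is at most
\[
\frac{\eta_\beta}{\nu_\beta}\big[2Y'_\beta\,r(x',\zeta)-2Y_\beta\,r(x,\zeta)+1\big]\le\frac{\eta_\beta}{\nu_\beta}\big[2Y_\beta\delta+2\Delta+1\big].
\]
Using $2\Delta-\Delta^2/2\le2$ and $\eta_\beta\le2$, we get $\delta^2\le(16Y_\beta\delta+24)/\nu_\beta$. Therefore
\[
r(x',\zeta)-r(x,\zeta)\le\delta\le16Y_\beta/\nu_\beta+5/\sqrt{\nu_\beta}.
\]
Sum over the at most $3\nu_\beta$ elements of $U_\beta$, and use $\sum_{\zeta\in U_\beta}r(x,\zeta)\le Y_\beta$.
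\end{proof}

\begin{lemma}[\textbf{Few Alarms}]\label{lem:alarms}
Conditionally on everything before a trial, the following hold with probability at least $1-e^{-\Lambda/10}$.
\begin{enumerate}
\item[(a)] Every packet $\beta=(i,n)$ has at most $3\nu_\beta$ training samples, and so at most $\Lambda^4n$ samples in all.
\item[(b)] Every holdout estimate at level $n$ satisfies $|\hat v_i-v_i(x_t)|\le1/\sqrt n$.
\item[(c)] If $\lambda\ge\min\{1,\OPT+1/Q\}$, the trial is accepted.
\item[(d)] If the trial is accepted, the alarms raised in it satisfy
\begin{equation}\label{eq:alarms}
\sum_{(i,n,a)}na^2\le d\Lambda^3 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The number of training samples is binomial with mean $2\nu_\beta\ge2\Lambda$. By Chernoff's bound, it exceeds $3\nu_\beta$ with probability at most $e^{-\Lambda/6}$. There are at most $N\Lambda$ packets.

(b) Fix a packet $(i,n)$, and condition on all randomness of the trial except the holdout samples of this packet. Those samples affect the trial only through the steps at which the packet's alarms are raised. There are at most $(W+1)^\Lambda$ possibilities for these steps. All iterates therefore lie in a set of at most $W(W+1)^\Lambda\le e^{\Lambda^2}$ points that does not depend on the holdout samples. By Hoeffding's inequality, the estimate at any one point errs by more than $1/\sqrt n$ with probability at most $2e^{-2\Lambda^3}$. Take a union bound.

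(c) Let $\mu^*$ be optimal, and let $u^*$ be $f(\mu^*)$ rounded up to the grid. Then $\rho(u^*)\le\lambda$, so $x^*=\mu^*\otimes\delta_{u^*}$ is a distribution on $\Omega$. Its relative entropy is at most $\ln|\Omega|\le d\Lambda^2$. Given labels that satisfy (a), the terms $r(x^*,\zeta)$ are independent, have nonpositive means, and lie in intervals of length one. Hoeffding's inequality gives $Y_\beta(x^*;U^k)^2\le3\nu_\beta\Lambda$ for all $\beta$ and $k$, except with probability $2MN\Lambda e^{-2\Lambda}$. Then $\bar F_\eta\le d\Lambda^2+6N\Lambda^2\le7d\Lambda^2$ for every $\eta$.

(d) A \emph{history} lists the step, if any, from which each packet counts as delivered, and the step, if any, at which each alarm is raised. We consider only histories in which alarms belong to delivered packets. There are at most $(W+1)^{2N\Lambda^2}\le e^{N\Lambda^3/50}$ of them.

Fix a history. For each of its alarms $e$, let $\beta_e$, $i_e$ and $a_e$ be the packet, client and amplitude, and put $\nu_e=\nu_{\beta_e}$. Let $\eta^e$ be the weights that define the iterate in the step of $e$. All of these are determined by the history. Put
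\[
Z=\sum_e\nu_ea_e^2,\qquad \phi_\beta=\sum_{e:\,\beta_e=\beta}\frac{a_e}{64}.
\]
The amplitudes of one packet are distinct powers of two, so their sum is at most twice the largest. Hence $\phi_\beta\le1$ and $\sum_\beta\nu_\beta\phi_\beta^2\le Z/1024$. For $M<k\le2M$, define
\[
D_k=\sum_{e:\,\beta_e=\beta_k}\frac{a_e}{64}\,r\big(x_{\eta^e}(U^{k-1}),\zeta_k\big),\qquad\text{so that }|D_k|\le\phi_{\beta_k}.
\]
We use twice that $\E e^{D}\le\exp(\E D+\E D^2)$ whenever $|D|\le1$.

First condition $-D_k$ on $\zeta_1,\dots,\zeta_{k-1}$. The conditional means of the $D_k$ sum to $\sum_e(a_e/64)\nu_ev_{i_e}(\bar x_{\eta^e})$. Their conditional second moments sum to at most $\sum_\beta\nu_\beta\phi_\beta^2$. By Markov's inequality for the exponential supermartingale, except with probability $e^{-N\Lambda^3}$,
\begin{equation}\label{eq:forward}
\sum_e\frac{a_e}{64}\,\nu_e\,v_{i_e}(\bar x_{\eta^e})\le\sum_kD_k+\frac Z{1024}+N\Lambda^3 .
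\end{equation}

Next let $\mathcal G_k=\sigma(U^k,\zeta_{k+1},\dots,\zeta_{2M})$. These $\sigma$-fields increase as $k$ decreases, and $D_k$ is $\mathcal G_{k-1}$-measurable. The same argument in reversed time shows that, except with probability $e^{-N\Lambda^3}$,
\[
\sum_kD_k\le\sum_k\E[D_k+D_k^2\mid\mathcal G_k]+N\Lambda^3 .
\]
Given $\mathcal G_k$, the sample $\zeta_k$ is uniform on $U^k$. Put $\bar Y_e=\frac1M\sum_{k=M+1}^{2M}Y_{\beta_e}(x_{\eta^e}(U^k);U^k)$. On the event in (a), Lemma~\ref{lem:stab}(b) and $k>M$ turn the last display into
\begin{equation}\label{eq:backward}
\sum_kD_k\le\sum_e\frac{a_e}{64}\big(49\bar Y_e+15\sqrt{\nu_e}\big)+\frac{3Z}{1024}+N\Lambda^3 .
\end{equation}

By a union bound, \eqref{eq:forward} and~\eqref{eq:backward} hold for all histories, and in particular for the realized one. For that history, (b) gives $v_{i_e}(\bar x_{\eta^e})\ge a_e/2$, so the left side of~\eqref{eq:forward} is at least $Z/128$. By the Cauchy--Schwarz inequality,
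\begin{equation}\label{eq:Z}
Z\le4\sqrt Z\,\Big(\sum_e\big(49\bar Y_e/\sqrt{\nu_e}+15\big)^2\Big)^{1/2}+512N\Lambda^3 .
\end{equation}
The potential is nonnegative, and deliveries cannot decrease it. By Lemma~\ref{lem:stab}(a) and Jensen's inequality, the alarms of one step increase it by at least the sum of their terms $\bar Y_e^2/(4\Lambda\nu_e)$. In an accepted trial, therefore, $\sum_e\bar Y_e^2/\nu_e\le28d\Lambda^3$. There are at most $N\Lambda^2$ alarms, so~\eqref{eq:Z} gives $Z\lesssim d\Lambda^3$. The left side of~\eqref{eq:alarms} equals $Z/\Lambda$, which proves (d).
\end{proof}

\subsection{Client Availability and Waiting Times}

The sets given to the scheduler depend on the realized availability. We therefore need a bound that holds for all sets at once.

\begin{lemma}[\textbf{Uniform Capacity}]\label{lem:cap}
Fix a set of $q$ rounds. With probability at least $1-4Ne^{-\Lambda}$, for all $A\subseteq[N]$ and $1\le h\le B$, the sum $K(A,h)=\sum_t\min\{B,h|S^t\cap A|\}$ over these rounds satisfies
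\[
\tfrac13\,\E K(A,h)-\Lambda h|A|\le K(A,h)\le3\,\E K(A,h)+2\Lambda h|A| .
\]
\end{lemma}

\begin{proof}
Let $J(A')$ count the rounds in which $S^t$ meets $A'$. It is binomial, so Markov's inequality for $e^{\pm J(A')}$ gives
\begin{equation}\label{eq:hit}
(1-1/e)\,\E J(A')-\Lambda|A'|\le J(A')\le(e-1)\,\E J(A')+\Lambda|A'|,
\end{equation}
except with probability $2e^{-\Lambda|A'|}$. Over all nonempty $A'$, these probabilities sum to at most $4Ne^{-\Lambda}$.

Now form $A'$ by keeping each member of $A$ independently with probability $h/B$. For a fixed $S$, the probability that $A'$ meets $S$ lies between $1-1/e$ times $\min\{1,h|S\cap A|/B\}$ and that minimum itself. Average~\eqref{eq:hit} over $A'$ and multiply by $B$.
\end{proof}

Call an execution \emph{good} if the conclusion of Lemma~\ref{lem:alarms} holds in every trial, and that of Lemma~\ref{lem:cap} holds for the observation phase and for every pass. An execution is good with probability at least $1-1/Q$.

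\begin{lemma}[\textbf{Leftovers Are Slow}]\label{lem:slow}
In a good execution, the following hold.
\begin{enumerate}
\item[(a)] If $0<L\le T$ and one of $\tau(A,n)$ and $\hat\tau(A,n)$ is at least $L$, then the other is at least $L/4$.
\item[(b)] If the leftover $A'$ of $\textsc{Pass}(A,n,L)$ has $|A'|\ge|A|/2>0$, then $\tau(A',n)\ge L$. In particular, this holds for a nonempty residue of $\textsc{Collect}(A,n,L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:cap} with $q=\Lambda^2T$ and $h=n\wedge H$ gives
\[
\frac1{3\tau}-\frac1{\Lambda T}\le\frac1{\hat\tau}\le\frac3\tau+\frac2{\Lambda T}.
\]

(b) No member of $A'$ completes its packet during the pass. Round $t$ of the pass therefore draws at least $\min\{B,H|S^t\cap A'|\}$ samples. The whole pass draws at most $\Lambda^4n|A|\le2\Lambda^4n|A'|$. By Lemma~\ref{lem:cap},
\[
\frac{\Lambda^5L}{3}\cdot\frac{n|A'|}{\tau(A',n)}-\Lambda n|A'|\le2\Lambda^4n|A'|,
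\]
and hence $\tau(A',n)\ge\Lambda L/9\ge L$.
\end{proof}

The next lemma turns one slow set into a whole family of them.

\begin{lemma}[\textbf{Slow Sets Certify Bottlenecks}]\label{lem:prefetch}
Consider a trial of a good execution. Let $m\le T$ be a power of two, and let $A\neq\emptyset$ lie in a class $C$ with weight parameter $\omega$. Suppose that $\tau(A,n)\ge T/m$ and that prefetching delivered no packet $(i,n)$ with $i\in A$. Then
\[
\frac{g(\omega|A|m)}m\,\psi\Big(\frac d{|A|mn}\Big)\le\Lambda^2\,\Phi(T).
\]
\end{lemma}

\begin{proof}
Let $s$ be the largest power of two not exceeding $\lceil|A|/\Lambda\rceil$, so that $|A|/(2\Lambda)\le s\le|A|$. Consider~\eqref{eq:peel} for $(C,n,s,m)$. By~\eqref{eq:taumono} and Lemma~\ref{lem:slow}(a), every subset of $A$ of size $s$ is suspect.

We claim that $|X_{l+1}|\ge|P_l|/2>0$ for some $l$. Otherwise $X_{\Lambda+1}$ is empty. A member of $A$ that lies in $P_l$ also lies in $X_{l+1}$, so the $\Lambda$ sets $X_l\setminus P_l$ cover $A$. One of them contains $s$ members of $A$, contrary to the maximality in~\eqref{eq:peel}.

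For this $l$, Lemma~\ref{lem:slow}(b) gives $\tau(X_{l+1},n)\ge16T$. At least a quarter of the suspect sets forming $P_l$ have at least $s/4$ members in $X_{l+1}$. From each of these sets, keep exactly $s'=\lceil s/4\rceil$ such members, and call the resulting family $\cA$. Its union is a subset of $X_{l+1}$ of size at least $|P_l|/16$, so $\tau(\bigcup\cA,n)\ge T$. By Lemma~\ref{lem:slow}(a) and~\eqref{eq:taumono}, each member of $\cA$ has collection time at least $T/m'$, where $m'=128\Lambda m$.

Thus $(n,m',\cA)$ is a $T$-bottleneck, and $|A|m\le s'm'\le128\Lambda|A|m$. Its value is at least $(128\Lambda)^{-3/2}\ge\Lambda^{-2}$ times the left side of the claim.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}[\textbf{Guarantee of \textsc{FedAlarm}}]\label{thm:upper}
Let $\rho$ be law-invariant and $d\ge N$. For every $\cR$, $H$, $B$ and integer $T\ge1$, Algorithm~\ref{alg:main} uses at most $\Lambda^{12}T$ rounds, needs no knowledge of $\cR$, and satisfies
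\[
\boxed{\ \E\big[\rho(f(\hat\mu))-\OPT\big]\le\Lambda^{13}\,\Phi(T),\qquad\Lambda=O\big(\log(2HT/p_{\min})\big).\ }
\]
\end{theorem}

\begin{proof}
Rounding $T$ up to a power of two does not increase $\Phi$, and keeps the number of rounds below $\Lambda^{12}T$. Consider an accepted trial of a good execution. Let $\bar v$ be the average of $v(x_t)$ over the steps that are not discarded. In view of~\eqref{eq:viol}, we bound $\rho(\bar v)$.

An alarm $(i,n,a)$ \emph{waits} from the step at which it is raised for as long as client $i$ remains at level $n$. Suppose that client $i$ has level $n\ge1$ at step $t$. If its packet $(i,n)$ has raised no alarm up to and including this step, then $v_i(x_t)\le5/\sqrt n$ by Lemma~\ref{lem:alarms}(b). If the largest amplitude that it has raised is $a$, then $v_i(x_t)\le2a+1/\sqrt n\le3a$. Let $n_i$ be the level of client $i$ after prefetching, and put $v_i^0=\min\{1,5/\sqrt{n_i}\}$, with $v_i^0=1$ if $n_i=0$. Levels never decrease, so
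\begin{equation}\label{eq:split}
v_i(x_t)\le v_i^0+3\sum_{(i,n,a)\text{ waiting at }t}a .
\end{equation}

\emph{(i) The initial term.} Let $R_{C,n}$ be the residue of the initial call $\textsc{Collect}(C,n,T)$. A client $i\in C$ lacks the packet of level $n=\max\{1,2n_i\}$ after prefetching. It therefore lies in $R_{C,n}$, and $v_i^0\le8/\sqrt n$. If $R_{C,n}\ne\emptyset$, then $(n,1,\{R_{C,n}\})$ is a $T$-bottleneck by Lemma~\ref{lem:slow}(b). Since $d\ge N$, its value is at least $\rho(\one_{R_{C,n}})/(2\sqrt n)$. Summing over $C$ and $n$ gives $\rho(v^0)\le16\Lambda^2\Phi(T)$.

\emph{(ii) Assigning alarms to cells.} Let the alarm $(i,n,a)$, with $i\in C$, wait for $q\le W$ steps. Let $m$ be the least power of two in $[1,T]$ with $q>2W/m$, or let $m=T$ if there is none. In both cases $q\le4W/m$. Let $k$ be the block of lane $(C,n,a,m)$ in which the alarm is raised.

We have $i\in A_k$. For $m=T$ this is the definition. For $m<T$, the client is still at level $n$ after block $k+1$, so it lies in the residue of the call made in that block. Assign the alarm to the cell of this lane that contains block $k$. The alarm waits only during blocks $k,\dots,k+4$. Alarms assigned to sparse cells therefore contribute nothing to $\bar v$.

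\emph{(iii) Dense cells.} Fix a dense cell $(C,n,a,m,s)$. Let $V$ be the union of its sets $A_k$, and let $A$ be one of them. The alarms assigned to the cell add at most
\[
3a\cdot\frac{4W/m}{W/2}\,\one_V=\frac{24a}m\,\one_V
\]
to the bound on $\bar v$ that follows from~\eqref{eq:split}. Each alarm is raised only once, so the sets $A_k$ are disjoint. Density and~\eqref{eq:alarms} give
\[
\frac{sm}{10\Lambda^5}\le|V|\le\frac{d\Lambda^3}{na^2},\qquad\text{and hence}\qquad a\le\Lambda^5\,\psi\Big(\frac d{|A|m\cdot2n}\Big).
\]
Moreover $\tau(A,2n)\ge T/m$. This follows from Lemma~\ref{lem:slow}(b) if $m<T$, and from $\tau\ge1$ if $m=T$. Every member of $A$ had level $n$ at some step, so prefetching did not deliver its packet of level $2n$. Finally, $p(V)\le4\omega|A|m$. By~\eqref{eq:g} and Lemma~\ref{lem:prefetch},
\[
\rho\Big(\frac{24a}m\one_V\Big)\le96\Lambda^5\,\frac{g(\omega|A|m)}m\,\psi\Big(\frac d{|A|m\cdot2n}\Big)\le96\Lambda^7\,\Phi(T).
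\]

\emph{(iv) Conclusion.} There are at most $\Lambda^5$ cells, so $\rho(\bar v)\le(16\Lambda^2+96\Lambda^{12})\Phi(T)$. By Lemma~\ref{lem:alarms}(c), the bisection ends at an accepted target $\lambda\le\OPT+2/Q$. Executions that are not good add at most $1/Q$ to the expected excess risk. Since $1/Q\le\Phi(T)$, the theorem follows.
\end{proof}

\subsection{The Lower Bound}

In this subsection $d\ge C_1N\log_2(2N)$, where $C_1$ is a large universal constant.

A group can be slow even though a few of its members are easy to reach. The hard instance must therefore hide the next link of the chain from any small part of the current group. It must also prevent a model from leaving the chain by sacrificing only a few clients. Sharing each link through a Reed--Solomon code does both.

\begin{lemma}[\textbf{Hard Instance}]\label{lem:hard}
Let $(n,m,\cA)$ be a $200T$-bottleneck with sets of size $s$ and with $|\cA|\ge m$. There are a class of at most $2^d$ models, a loss, a number $f^*$, and a prior on pairs consisting of an instance $(\mathcal D_i)_{i\in[N]}$ and a set $V\subseteq\bigcup\cA$ of $sm$ clients, with the following properties. All client losses are at least $f^*$, one model attains $f^*$ for all clients, and every $T$-round protocol satisfies
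\[
\E\Big[\frac1{|V|}\sum_{i\in V}\big(f_i(\hat\mu)-f^*\big)\Big]\ge\frac1{40m}\,\psi\Big(\frac d{smn}\Big).
\]
\end{lemma}

\begin{proof}
\emph{(i) Groups and keys.} Let $J$ be the largest power of two not exceeding $|\cA|/m$, so that $|\cA|<2mJ$. Arrange $mJ$ members of $\cA$, called \emph{groups}, in $m$ \emph{layers}, and index them by $(j,q)\in[m]\times[J]$. Draw independent uniform permutations $\sigma_1,\dots,\sigma_m$ of $[J]$. The \emph{true groups} are $G_j=(j,q_j)$, where $q_1=1$ and $q_{j+1}=\sigma_j(q_j)$. Let $V$ be their union.

Let $\mathbb F$ be the field with $2^{\lceil\log_2(100N)\rceil}$ elements. Fix a map $\chi:\mathbb F\to[J]$ with fibers of equal size, and $s$ distinct nonzero points of $\mathbb F$, one for each position in a group. Independently for each group $G=(j,q)$, draw a polynomial $P_G$ of degree at most $\lfloor s/3\rfloor$, uniformly subject to
\[
\chi(P_G(0))=\sigma_j(q).
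\]
The \emph{share} of a member of $G$ is the value of $P_G$ at its point. Any $\lfloor s/3\rfloor$ shares of a group are uniform and independent of $P_G(0)$. Two distinct polynomials of degree at most $\lfloor s/3\rfloor$ differ in at least $2s/3$ positions.

The \emph{key} of a client is its share followed by an independent uniform \emph{pad} of $b=\lfloor d/(sm)\rfloor-\log_2|\mathbb F|$ bits. Since $sm\le N$, our assumption on $d$ gives $b\ge d/(2sm)\ge\frac{C_1}2\log_2(2N)$. Let $\mathcal K$ be the set of possible keys, and put
\[
a=\psi\Big(\frac b{4n}\Big),\qquad f^*=\frac{1-a}2 .
\]

\emph{(ii) Models and losses.} A model is a tuple $\theta=(\theta_1,\dots,\theta_m)\in(\mathcal K^s)^m$, so there are at most $2^d$ models. A model \emph{declares} one group in each layer. In layer $1$ it declares $(1,1)$. In layer $j+1$ it declares $(j+1,\chi(P(0)))$, where $P$ is a polynomial of degree at most $\lfloor s/3\rfloor$ that agrees with the most shares in $\theta_j$. Ties are broken by a fixed rule. The entries of $\theta_j$ are the model's \emph{guesses} for the keys of the group that it declares in layer $j$.

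A sample of client $i$ consists of the index $i$ and independent bits $(z_k)_{k\in\mathcal K}$. All bits are fair, except that the bit indexed by the client's key has mean $f^*$. The loss is $z_k$ if $i$ lies in a declared group and the guess for its key is $k$. The loss is the constant $f^*$ if $i$ lies in no declared group. Clients outside the layers have fair bits only.

Thus $f_i(\theta)=f^*+a/2$ if $i$ is declared and its key is guessed wrongly, and $f_i(\theta)=f^*$ otherwise. The model made of the keys of the true groups attains $f^*$ for every client.

Call $\theta$ \emph{faulty} if, for some $j$, at least $s/3$ of the shares in $\theta_j$ differ from those of $G_j$. Take the first such $j$. All earlier layers decode correctly, so $\theta$ declares $G_j$. Therefore
\begin{equation}\label{eq:faulty}
\sum_{i\in V}\big(f_i(\theta)-f^*\big)\ge\frac{sa}6\qquad\text{for every faulty }\theta .
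\end{equation}
We will show that $\hat\theta\sim\hat\mu$ is faulty with probability at least $1/2$. Then~\eqref{eq:faulty} bounds the expectation in the lemma below by $a/(12m)$. This suffices, because $a\ge\psi(d/(smn))/\sqrt8$.

\emph{(iii) The first $n$ samples are uninformative.} Condition on all polynomials. The clients' sample streams are then independent mixtures over their pads. Compare the first $n$ samples of one client with samples whose bits are all fair. Under fair bits, the likelihood ratios of different pads are independent, with mean $1$ and second moment $(1+a^2)^n$. The $\chi^2$-divergence of the mixture is therefore at most $2^{-b}e^{b/4}$. For large $C_1$, the total variation distance is at most $1/(100N)$.

Replace the first $n$ samples of each client by fair ones, and keep the conditional law of its later samples given its share and its first $n$ samples. Where that conditional law is undefined, choose it arbitrarily. This changes the probability that $\hat\theta$ is faulty by at most $0.01$. In the modified experiment, generate the later samples from the share, the first $n$ samples and an independent seed.

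Call a client \emph{open} once it has given more than $n$ samples. Fix the first $n$ samples of every client, the seeds and the protocol's coins, including the coin that draws $\hat\theta$. The protocol is now a deterministic procedure that sees the sets $S^t$ and learns a client's share only when that client becomes open.

\emph{(iv) The protocol's view.} A group is \emph{unlocked} if more than $s/3$ of its members are open, and locked otherwise. A layer is \emph{exposed} if at least half of its groups are unlocked. At the end of each round, we additionally reveal the polynomials of unlocked groups and the permutations of exposed layers. A group is \emph{passed} if it is unlocked or its layer is exposed. The \emph{frontier} is the first true group that is not passed, if there is one. It is determined by the view.

Suppose that the frontier is $G_j$. The known shares of locked groups say nothing about their constant terms. Given the view, $\sigma_j$ is therefore a uniform bijection from the locked groups of layer $j$ onto the unused indices, independent of the other permutations. More than $J/2$ groups of this layer are locked. Given the other permutations, a group in a later layer is true for just one value of $\sigma_j(q_j)$. Hence
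\begin{equation}\label{eq:hidden}
\mathbb P(G\text{ is true}\mid\text{view})\le2/J\qquad\text{for every group }G\text{ in a layer beyond the frontier.}
\end{equation}

\emph{(v) The frontier survives.} The \emph{load} of a set $A$ is $\sum_{i\in A}\min\{n,\text{number of samples given by }i\}$. In round $t$ it grows by at most $\min\{B,(n\wedge H)|S^t\cap A|\}$, a quantity with mean $n|A|/\tau(A,n)$. Call a group \emph{warm} if its load is at least $sn/6$. An unlocked group has load above $sn/3$. Let $X$ be the number of warm groups after $T$ rounds. Since $\tau(\bigcup\cA,n)\ge200T$,
\[
\E X\le\frac{6|\cA|}{200}\le0.06\,mJ .
\]

Put $t_0=0$. Let $t_j$ be the first round at whose end $G_1,\dots,G_j$ are all passed, with $t_j=\infty$ if this does not happen within $T$ rounds. Call $j$ \emph{quick} if $t_j<\infty$ and $t_j-t_{j-1}\le4T/m$. For a quick $j$, one of three events occurs.
\begin{itemize}
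\item Layer $j$ is exposed by the end. There are at most $2X/J$ such layers, so their expected number is at most $0.12m$.
\item $G_j$ is warm at the end of round $t_{j-1}$. Then it became warm in a round at whose start it lay beyond the frontier. The requests of a round are determined by the previous view and by the independent set $S^t$. By~\eqref{eq:hidden}, the expected number of such $j$ is at most $2\,\E X/J\le0.12m$.
\item The load of $G_j$ grows by more than $sn/6$ in the $\lfloor4T/m\rfloor$ rounds after $t_{j-1}$. The sets $S^t$ after this stopping time are fresh, and $\tau(G_j,n)\ge200T/m$. The expected growth is thus at most $sn/50$, and the event has probability at most $0.12$.
\end{itemize}
The expected number of quick indices is therefore at most $0.36m$. If $t_m\le T$, more than $3m/4$ indices are quick. Hence $\mathbb P(t_m\le T)\le0.48$.

\emph{(vi) The output is faulty.} With probability at least $0.52$, a frontier $G_j$ exists at the end. Given the view and the permutations, $P_{G_j}(0)$ is uniform on a set of $|\mathbb F|/J$ elements. Consider a member of $G_j$ that is not open. Condition on further shares of other members until $\lfloor s/3\rfloor$ are known. This leaves the law of $P_{G_j}(0)$ unchanged, and makes the member's share an injective function of it. So $\hat\theta_j$ contains this share in the member's position with probability at most $J/|\mathbb F|$.

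Since $sJ\le N$, with conditional probability at least $0.99$ all such shares are wrong. There are at least $2s/3$ of them, so $\hat\theta$ is then faulty. In the original experiment, $\hat\theta$ is faulty with probability at least $0.52\cdot0.99-0.01>1/2$.
\end{proof}

\begin{theorem}[\textbf{Matching Lower Bound}]\label{thm:lower}
Let $\rho$ be law-invariant and $d\ge C_1N\log_2(2N)$. For every $\cR$, $H$, $B$ and $T\ge1$,
\[
\boxed{\ \cE(T)\ge\tfrac1{40}\,\Phi(200T).\ }
\]
\end{theorem}

\begin{proof}
Fix a $200T$-bottleneck $(n,m,\cA)$. If $|\cA|<m$, replace it by $(n,1,\{\bigcup\cA\})$. This does not decrease the value, because $s|\cA|\le sm$ and $g(\omega sm)/m\le g(\omega s)\le g(\omega s|\cA|)$. Lemma~\ref{lem:hard} now applies.

In its instances, the excess risk equals $\rho(y)$, where $y_i=f_i(\hat\mu)-f^*\ge0$. For each $\alpha$, give every member of $V$ the weight $\min\{\omega/\alpha,1/|V|\}$. These weights can be increased to a probability vector $w\le p/\alpha$. Therefore
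\[
\cvar^\alpha(y)\ge\min\Big\{1,\frac{\omega sm}\alpha\Big\}\cdot\frac1{|V|}\sum_{i\in V}y_i .
\]
Integrating and taking the supremum over $\Xi$ gives $\rho(y)\ge g(\omega sm)\,|V|^{-1}\sum_{i\in V}y_i$. Take expectations, and then the supremum over bottlenecks.
\end{proof}

\begin{remark}[\textbf{The Cost of Being Agnostic}]
Suppose that $\cE(T)\le\epsilon$, so that a server knowing $\cR$ can reach excess risk $\epsilon$ in $T$ rounds. Theorem~\ref{thm:lower} gives $\Phi(200T)\le40\epsilon$. By Theorem~\ref{thm:upper}, \textsc{FedAlarm} then reaches $\widetilde O(\epsilon)$ in $\widetilde O(T)$ rounds. This holds for each participation law separately.
\end{remark}

\subsection{Extension to Arbitrary Ambiguity Sets}

When $d\ge NH$, chains of groups are no harder than single groups, and law invariance is not needed. Define
\[
\capa(A)=\E_{S\sim\cR}\min\{B,H|S\cap A|\},\qquad
\Phi_0(T)=\max_{\emptyset\ne A\subseteq[N]}\ \rho(\one_A)\,\psi\Big(\frac d{T\capa(A)}\Big).
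\]

\begin{theorem}[\textbf{Every Coherent Risk Measure}]\label{thm:general}
Let $\rho$ be any coherent risk measure, and let $d\ge\max\{NH,\,C_1N\log_2(2N)\}$. With $\Lambda=O(\log(2NHT))$,
\[
\cE(T)\gtrsim\frac{\Phi_0(T)}{\log(2N)},\qquad\cE(\Lambda^{12}T)\le\Lambda^7\,\Phi_0(T).
\]
The upper bound is attained without knowledge of $\cR$.
\end{theorem}

\begin{proof}
\emph{(i) Upper bound.} Run Algorithm~\ref{alg:main} with all clients in one class, and discard no steps. Lemmata~\ref{lem:stab}--\ref{lem:slow} and~\eqref{eq:split} do not use law invariance. By~\eqref{eq:tau},
\begin{equation}\label{eq:linear}
\tau(A,n)\ge L\quad\Longrightarrow\quad L\capa(A)\le(n+H)|A| .
\end{equation}
An initial residue $R$ at level $n$ thus has $T\capa(R)\le2nd$. It follows that $\rho(\one_R)/\sqrt n\le\sqrt2\,\Phi_0(T)$, and so $\rho(v^0)\lesssim\Lambda\Phi_0(T)$.

Assign the alarms to lanes as in the proof of Theorem~\ref{thm:upper}. A lane contributes at most $(12a/m)\one_V$ to $\bar v$, where $V$ is the union of all its sets $A_k$. Subadditivity of $\capa$, together with~\eqref{eq:linear} and~\eqref{eq:alarms}, gives
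\[
T\capa(V)\le m(2n+H)|V|\le3md\Lambda^3/a^2 .
\]
Hence $a/m\le\Lambda^2\psi(d/(T\capa(V)))$, and the contribution has risk at most $12\Lambda^2\Phi_0(T)$. Sum over the at most $\Lambda^4$ lanes. Taking $A=[N]$ shows that $\Phi_0(T)\ge T^{-1/2}\ge1/Q$, so the proof ends as before.

\emph{(ii) Lower bound.} Fix $A$, and choose $w\in\cW$ with $w(A)=\rho(\one_A)>0$. The clients with $w_i<w(A)/(2N)$ carry less than half of $w(A)$. The other members of $A$ fall into at most $\log_2(4N)$ dyadic ranges of weight. So some $A'\subseteq A$ satisfies
\[
|A'|\min_{i\in A'}w_i\ge\frac{w(A)}{4\log_2(4N)} .
\]
Put $n=\max\{H,\lceil200T\capa(A)/|A'|\rceil\}$. Then $(n,1,\{A'\})$ is a $200T$-bottleneck, and $n|A'|\le2d+200T\capa(A)$. Apply Lemma~\ref{lem:hard}, in which $V=A'$, and use $\rho(y)\ge\sum_{i\in A'}w_iy_i$ for $y\ge0$.
\end{proof}

\section{Explicit Rates}\label{sec:rates}

\subsection{The Worst Client}

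We first treat the minimax objective of~\cite{Mohri} under an arbitrary law. Put $\pi_i=\mathbb P(i\in S^t)$. For a nonempty set $A$, let $m_A=\max\{1,\lceil T\max_{i\in A}\pi_i\rceil\}$, and let $n_A$ be the least $n$ with $\tau(A,n)\ge T$. Roughly, a member of $A$ appears at most $m_A$ times, and $n_A$ is the number of samples per member that $T$ rounds can supply.

\begin{corollary}[\textbf{Worst-Client Rate}]\label{cor:worst}
Let $\rho(u)=\max_iu_i$, and define
\[
\Psi(T)=\max\bigg\{\psi\Big(\frac d{HT\pi_{\min}}\Big),\ \max_A\frac1{m_A}\,\psi\Big(\frac d{m_An_A}\Big)\bigg\}.
\]
Then $\Phi(2T)\le\Psi(T)\le2\Phi(T)$ for every $\cR$.
\end{corollary}

\begin{proof}
Here $g(\omega sm)=1$ for every bottleneck. The rarest client alone forms a $T$-bottleneck with $m=1$ and $n=\max\{1,\lceil HT\pi_{\min}\rceil\}$. The singletons of $A$ form one with $(n,m)=(n_A,m_A)$, because $\tau(\{i\},n)\ge1/\pi_i$. This proves the second inequality.

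Now take a $2T$-bottleneck $(n,m,\cA)$ and a set $A\in\cA$. Let $\bar\pi_A$ be the mean of $\pi_i$ over $A$. By concavity, the denominator in~\eqref{eq:tau} is at least $\bar\pi_A\min\{H,sn\}$. Therefore $2T\bar\pi_A\le m\max\{1,sn/H\}$. If $sn>H$, then $smn\ge HT\pi_{\min}$, and the value is at most the first term of $\Psi(T)$. Otherwise, the set $A'$ of clients in $\bigcup\cA$ with $\pi_i\le m/T$ contains at least half of $\bigcup\cA$. Then $m_{A'}\le m$ and, by~\eqref{eq:taumono}, $n_{A'}\le n$. The value is at most the second term.
\end{proof}

\subsection{Mean--CVaR and the Price of Risk Aversion}

\begin{corollary}[\textbf{Mean--CVaR Rate}]\label{cor:cvar}
Let $p$ be uniform and $\rho=(1-\gamma)\cvar^1+\gamma\cvar^\alpha$, with $\gamma\in[0,1]$ and $\alpha\in[1/N,1]$. Let the clients be available independently with probability $\pi$, where $\pi T\ge2$. Then
\begin{equation}\label{eq:cvar}
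\Phi(T)\asymp\psi\Big(\frac d{T\min\{B,NH\pi\}}\Big)
+\gamma\,\psi\Big(\frac d{\alpha NH\pi T}\Big)
+\frac\gamma{\pi T}\,\psi\Big(\frac d{TB}\min\Big\{\frac1\alpha,\frac N{\pi T}\Big\}\Big).
\end{equation}
\end{corollary}

\begin{proof}
For $h\le B$, we have $\E\min\{1,h|S\cap A|/B\}\ge1-(1-h\pi/B)^{|A|}$. Together with Jensen's inequality, this shows that $\tau(A,n)$ lies between $\max\{n|A|/B,\ n/(H\pi),\ 1/\pi\}$ and $1.6$ times that maximum. Since $\pi T\ge2$, every $T$-bottleneck satisfies at least one of
\[
\text{(a) }smn\gtrsim TB,\qquad\text{(b) }mn\gtrsim H\pi T,\qquad\text{(c) }m\gtrsim\pi T\ \text{ and }\ nN\gtrsim TB .
\]
In case (a), its value is $\lesssim\psi(d/(TB))$. In case (b), it is $\lesssim g(x)\psi(d/(xNH\pi T))$ with $x=s/N$. In case (c), it is $\lesssim(\pi T)^{-1}g(x)\psi(d/(xTB))$ with $x=sm/N\gtrsim\pi T/N$. The upper bound now follows from $g(x)\le\min\{1,x\}+\gamma\min\{1,x/\alpha\}$ and the inequality
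\[
\min\{1,x/c\}\,\psi(y/x)\le\psi\big(y/\max\{x,c\}\big),\qquad c\in\{1,\alpha\}.
\]

For the lower bound, the first term comes from $\cA=\{[N]\}$, with $m=1$ and $n=\lceil T\min\{B/N,H\pi\}\rceil$. The second comes from one set of size $\lceil\alpha N\rceil$, with $m=1$ and $n=\lceil H\pi T\rceil$. If $\pi T>N$, the third term is at most the first. Otherwise take $m=\lceil\pi T\rceil$, $s=\lceil\alpha N/m\rceil$, $n=\lceil2TB/N\rceil$, and $\lfloor N/s\rfloor$ disjoint sets of size $s$. Since $d\ge N$, rounding costs only constant factors.
\end{proof}

\begin{remark}[\textbf{The Price of Risk Aversion}]
Suppose that no $\psi$ in~\eqref{eq:cvar} is truncated, and compare with the risk-neutral case $\gamma=0$. If the budget does not bind, so that $B\ge NH\pi$, risk aversion multiplies the error by about $1+\gamma/\sqrt\alpha$. This is the counterpart, in our model, of the factor $1-\gamma+\gamma/\alpha$ in~\cite{FedeRage}. If $B\le\alpha NH\pi$, the server can choose among the available clients, and the factor falls to
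\[
1+\frac\gamma{\pi T}\sqrt{\min\Big\{\frac1\alpha,\frac N{\pi T}\Big\}} .
\]
Risk aversion is then free, up to logarithms, once each client has appeared about $\min\{\gamma/\sqrt\alpha,\ (\gamma^2N)^{1/3}\}$ times.
\end{remark}

\begin{remark}[\textbf{Correlations Matter}]
The marginals $\pi_i$ do not determine the rate. Let $H=B=1$ and $\pi\ge1/N$, and let $\rho$ be the uniform mean. Under independent availability, $\Phi_0(T)\asymp\psi(d/T)$. If instead all clients are present together with probability $\pi$, and none otherwise, then $\Phi_0(T)=\psi(d/(\pi T))$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have determined the minimax rate of risk-averse federated learning, up to polylogarithmic factors in the risk and the horizon, for every participation law with independent and identically distributed rounds and every law-invariant coherent risk measure. The rate is set by groups of clients that can be served neither on demand nor in advance. Knowing the participation law improves it by at most polylogarithmic factors.

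\noindent\textbf{Future directions.}
\begin{itemize}
\item \emph{Small models.} Our lower bound needs $d\gtrsim N\log N$. When $N\gg d$, subsampling the clients should become part of an optimal protocol.
\item \emph{General ambiguity sets.} For risk measures that are not law-invariant, the range $d<NH$ remains open.
\item \emph{Convex losses.} Our hard instance is a general finite class. Convexity in a low-dimensional parameter may permit better rates.
\item \emph{Computation and privacy.} \textsc{FedAlarm} stores samples at the server, is not efficient, and has large logarithmic factors. It would be useful to attain the same rate with local model updates only.
\end{itemize}

\end{document}
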